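# Finite-Time Stabilization of Linear Systems with Finitely Many Polyhedral Quantization Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static quantizers that preserve finite-time stability usually have infinitely many cells, or curved cells built from a generalized dilation. This paper shows that linear plants need neither. Every controllable linear system of order $n$ is stabilized in finite time by a memoryless feedback that reads only the signs of at most $n^2$ linear forms of the state. The result covers all Filippov solutions and small matched disturbances. It is semiglobal: the guaranteed region of attraction is proportional to a scalar gain. The improvement does not extend to all nonlinear homogeneous plants. For a planar polynomial example, every stabilizing quantizer with convex cells needs at least a constant times $\ln(1/r)$ cells between the radii $r$ and $1$, which is the order given by discrete homogeneity.

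## I. Introduction

The cost of a static quantizer depends on the number of its cells and on their shape. Zhou, Polyakov, Zheng and Nagahara [1] preserve the finite-time stability of a homogeneous system by a quantizer that commutes with a discrete group of generalized dilations. Its cells follow the curved orbits of the dilation, and about $\ln(1/r)$ of them lie between the radii $r$ and $1$.

For linear plants, either feature is known to be removable. A component-wise logarithmic quantizer has flat cell boundaries but infinitely many cells [2]. A homogeneous spherical quantizer has finitely many cells, but they are curved and defined through an implicit homogeneous norm [3]. *Can a finite quantizer with flat boundaries, which uses no generalized dilation, still give finite-time stability?*

For the double integrator, the twisting algorithm [4] does this. Finite-time controllers of arbitrary order use fractional powers or implicitly defined functions; see, e.g., [5], [6]. Sign-based laws for the triple integrator are studied in [7]–[9], and for longer chains in [10]. As far as we know, [7] and [10] use a switching logic with memory, and no memoryless solution of arbitrary order is available. The difficulty is that the derivatives of a finite-time convergent output vanish at different rates, which no fixed linear form can compare.

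The main contributions are as follows.

1) *A finite polyhedral quantizer.* For every controllable linear plant of order $n$, at most $n^2$ hyperplanes through the origin suffice for semiglobal finite-time stabilization by static feedback, robustly to small matched disturbances (Theorem 1). This is an existence result with very conservative parameters. We do not obtain the global stability that [3] proves for integrator chains.

2) *A dilation generated by the plant.* The states closest to the input are made to oscillate. The amplitude of this oscillation acts as the dilation parameter, and its ripple supplies thresholds of the correct size for all other states.

3) *A lower bound.* For one polynomial plant covered by [1], the order $\ln(1/r)$ cannot be reduced by any feedback and any quantizer with convex cells (Theorem 2).

The construction borrows three ideas: zooming [11], dither [12], and nested small saturations [13], [14]. Here the zoom variable and the dither are parts of the plant state, not of the controller.

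The paper is organized as follows. Sections II and III give preliminaries and the problem. Section IV defines the feedback, and Section V analyzes its oscillation. Section VI proves finite-time stability, and Section VII gives the lower bound. The longer proofs are in the Appendix.

*Notations:* $|\cdot|$ is the maximum norm; $\operatorname{sat}\xi=\max(-1,\min(1,\xi))$; $a\asymp b$ means $a=O(b)$ and $b=O(a)$. In Sections II and V and Appendices A and B, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$. Elsewhere they may depend on the design parameters, as may $c',C'>0$ throughout.

## II. Preliminaries

Solutions are understood in the sense of Filippov [15]. For a finite polyhedral partition, the control at a point ranges over the convex hull of its values on the adjacent full-dimensional cells.

The periodic motion of an integrator chain under a relay is described by Euler splines. Let $E_1(\theta)=-\min(\theta,2-\theta)$ on $[0,2]$, with $E_1(\theta+2)=-E_1(\theta)$. Let $E_{j+1}$ be the unique primitive of $E_j$ with the same antiperiodicity. Then $E_2=(1-\theta^2)/2$ on $[-1,1]$, $E_1'=-\operatorname{sign}E_2$, and $E_4(0)=-5/24$.

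The following facts hold by induction.

- The zeros of $E_j$ are simple. They are the even integers for odd $j$, and the odd integers for even $j$.
- $|E_j|$ is symmetric about every integer and strictly monotone between consecutive integers.
- $\operatorname{sign}E_{j+2}=-\operatorname{sign}E_j$, and $|E_j|\le1/2$ for $j\ge2$.

For $j\ge4$ the extrema of $E_j$ are nondegenerate. Hence, for $|x|\le1$,
$$\operatorname{meas}\{\theta\in[0,5]:|E_j(\theta)+x|\le h\}=O(h+|x|\sqrt h).\tag{1}$$

## III. Problem Formulation

Consider the system
$$\dot x=Ax+B\big(u+\gamma(t)\big),\qquad u=g\,\kappa(\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_N(x)),\tag{2}$$
where $x\in\mathbb R^n$, the pair $(A,B)$ is controllable, $\gamma$ is a measurable disturbance, $g>0$ is a gain, and the $h_i$ are linear forms. The sets on which all signs are constant are finitely many convex polyhedral cones. They are the quantization cells. The objective is to choose the $h_i$ and the table $\kappa$ so that the origin is finite-time stable.

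In Brunovský coordinates the plant splits into integrator chains, coupled only by matched linear terms. Near the origin these terms are small disturbances. Chains of length one and two are handled by a relay and by the twisting algorithm, both of which converge in finite time under small disturbances [4]. We therefore study one chain of length $n\ge3$, with output $y_n$.

Let $\mathcal K=\{k:2\le k\le n-2,\ k\equiv n \bmod 2\}$. Frequencies $\omega_{k+1}\in(0,1]$, $k\in\mathcal K$, will be chosen later. All other $\omega_j$ are zero. In the linear coordinates $y_{j-1}=\dot y_j+\omega_j^2y_{j+1}$ the chain becomes
$$\dot y_1=u+d_0,\qquad \dot y_j=y_{j-1}-\omega_j^2y_{j+1},\quad 2\le j\le n,\tag{3}$$
where $d_0$ collects the disturbance and a linear term.

For a given $k\in\mathcal K$ we write
$$w=(y_1,\dots,y_k),\quad v=y_{k+1},\quad p=y_{k+2},\quad \omega=\omega_{k+1}.$$
Then $\dot p=v$ and $\dot v=y_k-\omega^2p$. With $v=R\sin\varphi$ and $\omega p=-R\cos\varphi$,
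$$|\dot R|\le|y_k|,\qquad|\dot\varphi-\omega|\le|y_k|/R.\tag{4}$$

## IV. Quantizer and Feedback Design

Choose $L$ large depending on $n$, then $\eta>0$ small, and then $\varepsilon>0$ small. Put
$$\eta_j=(-1)^{n-j}\eta^{\,n+1-j},\quad\varepsilon_j=\varepsilon^{(j-3)^2},\quad\delta=\varepsilon_{n+2},\quad K=\delta^{-2}.$$
With $\sigma_j=\operatorname{sign}y_j$, the feedback is
$$u=u_\circ+\sum_{j=4}^n\varepsilon_j\nu_j-\varepsilon_{n+1}\sigma_1,\qquad \nu_j=\frac{\sigma_j-\hat\sigma_j}{2}\,(\eta_j\sigma_1-\chi_j).\tag{5}$$
For even $j$, we take $\hat\sigma_j=(-1)^{(j-2)/2}\sigma_2$ and $\chi_j=1$. For odd $j$, we take $\hat\sigma_j=(-1)^{(j-3)/2}\sigma_3$ and $\chi_j=\sigma_2\sigma_3$. Thus $\nu_j$ acts only when the sign of $y_j$ differs from that of the Euler spline at the same phase.

The main term $u_\circ$ generates the oscillation. For odd $n$,
$$u_\circ=\begin{cases}-K\sigma_3,&y_1y_3>0,\\-\operatorname{sign}(y_2+y_3),&\text{otherwise.}\end{cases}\tag{6}$$
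For even $n$, with a slope $\Lambda\ge1$ to be chosen,
$$u_\circ=\begin{cases}-K,&y_1,y_2,y_3>0,\\1,&y_3<0<\Lambda y_2<y_1<2\Lambda y_2,\\-\sigma_2,&\text{otherwise.}\end{cases}\tag{7}$$
For odd $n$ we set $\Lambda=1$.

A motion under the gain $K$ is called a *reset*. It brings $y_1$ quickly to zero. A *hold* is a sliding motion on $y_1=0$ in (6), or on $y_1=2\Lambda y_2$ in (7). It lasts until $y_3=0$.

Finally, $u_\circ$ is changed on one thin *restart cone* for each $k\in\mathcal K$:
$$Q_k=\{\varphi_1\le\varphi\le\pi,\ |w|\le c_kp\},\qquad c_k\le\omega^2/10.$$
The apex is included. Given $3\pi/4<\varphi_1<\dots<\varphi_{k+1}=\pi$ and numbers $a_l$, we set
$$u_\circ=-\operatorname{sign}(y_1-a_lp)\quad\text{on }Q_k\cap\{\varphi_l<\varphi<\varphi_{l+1}\},\quad l=1,\dots,k.\tag{8}$$
Where cones overlap, the largest $k$ has priority.

The design uses $n$ coordinates, at most two further forms in (6) or (7), and $4k$ forms for $Q_k$. The total is at most $n^2$.

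## V. Discrete Dilation Generated by the Plant

In this section, solutions stay outside the restart cones and amplitudes are small, with $\Lambda r\le\delta$.

**Definition 1.** A *tick* of *amplitude* $r>0$ is an instant at which $y_1=0$, $y_2=r^2/2$ and $0\le y_3\le\delta r^3$. Its *offsets* are $\xi_j=y_j/r^j-E_j(0)$. A *period* is the interval between consecutive ticks.

A reset that starts at $y_3=0$, $y_1,y_2\ge0$ and ends at $y_2=r^2/2$ lasts at most $r/\sqrt{K-1}$. It therefore ends in a tick whenever $0\le\dot y_3\le3r^2/4$ during it.

Within a period starting at $t_0$, we use the time $\theta=(t-t_0)/r$ and the *drifts* $D_j=\omega_j^2y_{j+1}/r^{j-1}$. The superscript $+$ refers to the next tick, and $\lambda=r^+/r$.

### A. Effect of a constant offset

For $j\ge4$ let $J=\{\theta\in[0,4]:E_j(E_j+\xi)<0\}$. Modulo $4$, this set consists of two intervals of equal length $a$, at the two ends of an interval between consecutive zeros of $E_j$. Here $a=1$ for $|\xi|\ge1/2$, and $a=|\xi|/\max|E_{j-1}|+O(\xi^2)$.

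Let $\ell(\theta)=4-\theta$, except that $\ell(\theta)=2-\theta$ on $[0,2)$ when $n$ is odd. Let $\bar\chi_j=1$ for even $j$, and $\bar\chi_j=\operatorname{sign}(E_2E_3)$ for odd $j$. Define
$$b=\ell\,(|E_2|+E_1^2)+\tfrac23E_1E_2,$$
$$F_j(\xi)=\operatorname{sign}\xi\int_Jb\bar\chi_j\,d\theta,\qquad G_j(\xi)=\operatorname{sign}\xi\int_J|E_1|\,d\theta.$$

By symmetry, $\int_JE_1\bar\chi_j\,d\theta=0$. For even $j$ we also have $\int_JE_1E_2\,d\theta=0$, so only the positive first term of $b$ contributes to $F_j$. In this case $|G_j|=2a-a^2$. For odd $j$, we have $|G_j|=a^2$ and
$$F_j(\xi)\operatorname{sign}\xi=\int_0^a(1-s)\big(1-\tfrac23s+\tfrac13s^2\big)\,ds.$$
Consequently,
$$c\le\frac{F_j(\xi)}{\operatorname{sat}\xi}\le C,\qquad0\le\frac{G_j(\xi)}{\operatorname{sat}\xi}\le C,\qquad\frac{G_j(\xi)}{\operatorname{sat}\xi}\ge c\ \text{ for even }j.\tag{9}$$
Both functions are linear at zero up to $O(\xi^2)$.

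### B. The period map

Put $\mu_3=1$ and $\mu_i=F_i'(0)\varepsilon_i/4$ for $i\ge4$. Define
$$z_i=\mu_{i-1}^{-1}\sum_{l=4}^i\mu_{l-1}\xi_l,\qquad m_i=\varepsilon_i|\operatorname{sat}z_i|.$$

**Definition 2.** A tick is *$j$-locked* if $\varepsilon_i|z_i|\le L^{j+1-i}\varepsilon_{j+1}$ for $4\le i\le j$. For $j\le3$ this is no restriction.

Fix $j$. Let $d$ be the sum of $d_0$ and all terms of (5) after $\varepsilon_j\nu_j$. We use only that $|d|\le3\varepsilon_{j+1}$, unless stated otherwise. Put
$$S=\sum_{i=4}^jm_i,\qquad X=|\eta_j|S+\varepsilon_{j+1}.$$
Since $\varepsilon_i\varepsilon_{i-2}=\varepsilon^2\varepsilon_{i-1}^2$, a $(j-1)$-locked tick satisfies
$$S=O(L^n\varepsilon_j),\quad\varepsilon_i|z_i-\xi_i|=O(\varepsilon^2S)\ \ (i\le j),\quad|\xi_i|\le\sqrt\varepsilon\ \ (i<j).\tag{10}$$

**Lemma 1.** *Let $3\le j\le n$, and start at a $(j-1)$-locked tick. Until the next tick, assume $|D_i|\le\delta$ for $i<j$ and for $i=3$. Assume also that either $|D_j|\le\delta$, in which case put $\Delta=0$, or $D_j$ keeps one sign, in which case put $\Delta=-\int D_j\,d\theta$. Let*
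$$H=\varepsilon^{-1/2}\varepsilon_j\,|\operatorname{sat}(\xi_j+\Delta)-\operatorname{sat}\xi_j|.$$
*Then the next tick occurs at $\theta=4+O(\varepsilon)$. Until then, $y_i/r^i=E_i+O(\sqrt\varepsilon)$ for $i<j$, and*
$$y_j/r^j=E_j+\xi_j-\int_0^\theta D_j\,d\theta+O(\sqrt\varepsilon).\tag{11}$$
*Moreover, for $4\le i\le j$,*
$$\ln\lambda=\sum_{l=4}^j\eta_l\varepsilon_lG_l(\xi_l)+\int E_1d\,d\theta+O\big(\sqrt\varepsilon(S+\varepsilon_{j+1})+H\big),\tag{12}$$
$$\lambda^iz_i^+=z_i-\frac1{\mu_{i-1}}\Big(\sum_{l=i}^j\varepsilon_lF_l(\xi_l)+O(X+H)\Big)+\mathbf 1_{i=j}\,\Delta,\tag{13}$$
$$H\operatorname{sign}\Delta=\varepsilon^{-1/2}\varepsilon_j(\operatorname{sat}\xi_j^+-\operatorname{sat}\xi_j)+O\big(\sqrt\varepsilon(S+\varepsilon_{j+1}+H)\big).\tag{14}$$
*For $j=3$, (12) holds with an empty sum.*

The proof is in Appendix A. Note that (12) gives $\ln\lambda=O(X+H)$.

**Lemma 2.** *Let $j\ge4$. Consider consecutive periods that start from a $(j-1)$-locked tick and satisfy $|D_i|\le\delta$ for all $i\le j$.*

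*(a) Once $|z_j|\le1$, this remains true, and a $j$-locked tick occurs within a bounded number of periods. All later ticks are $j$-locked.*

*(b) While $|z_j|>1$, the number $r^jz_j$ keeps its sign and decreases in modulus, and*
$$\ln\lambda=\alpha\,\eta_j\varepsilon_j\operatorname{sign}z_j,\qquad\alpha\in[1/2,2].$$

*Proof.* (a) Let $W=\max_iL^{i-j-1}\varepsilon_i|z_i|$ and $\bar W=\max(W,\varepsilon_{j+1})$. A tick is $(j-1)$-locked with $|z_j|\le1$ exactly when $W\le\varepsilon_j/L$. It is $j$-locked exactly when $W\le\varepsilon_{j+1}$.

For $\eta L^n\le1$ we have $X=O(\bar W)$ and $\sum_{i<l\le j}m_l\le2L^{j-i}\bar W$. By (9), (10) and (13),
$$\lambda^i\varepsilon_i|z_i^+|\le\big(1-\beta_i+O(\beta_i/L)\big)L^{j+1-i}\bar W,$$
where $\beta_i\asymp\varepsilon_i/\mu_{i-1}$, so that $c\varepsilon_j\le\beta_i<1$. Also $\ln\lambda=O(\varepsilon_j/L)$. For large $L$ this yields $W^+\le(1-c\varepsilon_j/2)\bar W$.

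(b) The ticks stay $(j-1)$-locked by part (a) for $j-1$. By (10), $|\xi_j|\ge1/2$. The terms with index $j$ in (12) and (13) then dominate the others, with relative error $O(\eta L^n)$. The decrement in (13) is $O(\varepsilon)$, so the sign is kept. ∎

A large offset thus makes the amplitude grow on one side and decay on the other. The next lemma shows that this persists when the drift is not small.

**Lemma 3.** *Let $k\in\mathcal K$, $k\ge3$, and consider consecutive periods that start from a $k$-locked tick.*

*(a) If $v$ has no zero in a period, then $\ln\lambda\cdot\operatorname{sign}v\le-c'$.*

*(b) Suppose that $v$ has a zero in the first period and $p$ has no zero in any of them. Then $z_{k+1}\operatorname{sign}p\le1$ at every tick after the first, and the amplitudes satisfy*
$$\operatorname{sign}p\cdot\ln(r_{i}/r_l)\ge c'(i-l)-C',\qquad i\ge l.$$

The proof is in Appendix B.

For $k\equiv n \bmod 2$, the first $k$ equations of (3) do not contain $y_{k+1}$, except through $u+d_0$. After a $k$-locked tick we therefore have $y_i=O(r^i)$ and $D_i=O(r^2)$ for $i\le k$, while $\max(|y_1|,|y_2|)\ge r^2/3$. So the cones $Q_i$ with $i\le k-2$ are not met, and Lemma 2(a) keeps the ticks $k$-locked.

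## VI. Finite-Time Stabilization with Polyhedral Quantization

The oscillation cannot always be made to grow, because a Filippov solution may stay at $w=0$. We use the decay for $v>0$ to bring every uncaptured solution exactly to $w=0$. The rotation (4) then carries it into $Q_k$, which restarts the oscillation from a prescribed direction.

For $3\le k\le n$ with $k\equiv n\bmod2$, let $\Sigma_k$ consist of the first $k$ equations of (3). Its feedback retains the cones $Q_i$ with $i\le k-2$ and the terms $\nu_j$ with $j\le k$. Everything else is replaced by an arbitrary disturbance bounded by $3\varepsilon_{k+1}$. Outside $Q_k$, the part $w$ of a solution of $\Sigma_{k+2}$ solves $\Sigma_k$.

A *$k$-locked instant* is a $k$-locked tick if $k\ge3$. For $k=2$ it is any instant with $w\ne0$, and its amplitude is $r=(y_1^2+2|y_2|)^{1/2}$.

**Lemma 4.** *Let $k\in\mathcal K$. Let a solution of $\Sigma_{k+2}$ have a $k$-locked instant $t_0$ with $r^k+R\le\rho$, where $\rho$ is small. Within a bounded time, during which $y_i=O(\rho^{i/(k+2)})$, one of the following occurs:*

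- *(α) a $(k+2)$-locked tick;*
- *(β) $w=0$ and $v\ge0\ge p$, with $|y|=O(\rho)$;*
- *(γ) $y\in Q_k$, or $w=0$ and $v\ge0$, with $|y|=O(\rho)$.*

*If $v(t_0)<0$, then (α) or (β) occurs. If $\pi<\varphi(t_0)\le\pi+1/2$ and $R\asymp\rho$, then (α) occurs. For $k=2$, this last claim also requires $r^2\ge c'R$, with $\Lambda$ large depending on $c'$ and $\omega$.*

The proof is in Appendix C.

**Proposition 1.** *The remaining parameters can be chosen so that, for each $\Sigma_k$, there are $T_k$ and a nonempty open cone $\mathcal C_k\subset\mathbb R^k$ with the following property. Every solution with small $\rho=|y(0)|$ reaches the origin or a $k$-locked tick at a time $\tau\le T_k$, and $y_i=O(\rho^{i/k})$ on $[0,\tau]$. If $y(0)\in\mathcal C_k$, then $\tau$ can be taken to be a $k$-locked tick.*

*Proof.* **Base for odd $n$.** Let $k=3$ and $s=y_2+y_3$. By symmetry, consider the half-space $y_3>0$. There the set $y_1>0$ cannot be re-entered, and $\dot s<0$ when $y_1\le0$ and $s\le0$. The motion therefore passes in order through some of four phases:

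1. a reset, with $y_1>0$;
2. $u_\circ=-1$, with $y_1<0<s$;
3. $u_\circ=1$, with $y_1,s<0$;
4. a hold.

The first phase lasts $O(\rho)$ and the next two last $O(\sqrt\rho)$. The hold lasts at most $1$, because $y_2\le-y_3$. Throughout, $y_1=O(\sqrt\rho)$ and $y_2,y_3=O(\rho)$.

The plane $y_3=0$ cannot be reached in phase 2. If it is reached in phase 1, the solution is at the origin, or continues its reset, or enters the mirror image of phase 2. If it is reached in phase 3 or 4, then $y_2<0$ and $y_1\le0$. The ensuing reset ends in the mirror image of a tick, and one more passage gives a tick.

Take $\mathcal C_3=\{|y_1|,|y_2|<y_3\}$. From this cone, phase 1 ends with $y_3>0$, so the origin is not met.

**Base for even $n$.** Put $T_2=0$ and $\mathcal C_2=\{|y_1|<y_2\}$. With locked instants in place of ticks, the property is trivial.

**Step from $k$ to $k+2$.** Choose $\omega\le1$ with $\omega T_k\le1/10$.

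*(i) No growth while $v>0$.* Suppose $v>0$ and $y\notin Q_k$ on $(t',t)$. We claim that
$$|y_i(t)|\le M|w(t')|^{i/k},\qquad i\le k,\tag{15}$$
and that locked instants in $[t',t]$ satisfy $r^k\le M|w(t')|$. The constant $M\ge1$ does not depend on $Q_k$, nor on $\Lambda$ if $k=2$.

For $k\ge3$, the claim holds up to the first zero of $w$ by the induction hypothesis and Lemma 3(a). For $k=2$, it holds there because every turn of $w$ contains a full reset, which at least halves $r$. Applying this from instants just after a zero of $w$ shows that $w$ cannot leave zero. This proves the claim.

Enlarge $M$ so that it also serves in the induction hypothesis, and set $c_k=\omega^2/(200M)$.

*(ii) An arbitrary contact with $Q_k$.* Suppose $y\in Q_k$ with $R=R_1>0$. Apply (15) from the most recent contact with $Q_k$. It gives $|y_k|\le\omega R_1/100$ as long as $v>0$ and $R\le2R_1$. By (4), $\varphi$ reaches $\pi$ within time $1/\omega$, say at $t_2$, and $R$ stays close to $R_1$.

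Let $t'\le t_2$ be the last contact, and let $\tau\le t'+T_k$ be the time given by the induction hypothesis. If $\tau>t_2$, the same bound on $y_k$ keeps $v<0$ on $(t_2,\tau]$. If $\tau\le t_2$, then either $w(t_2)=0$, or a locked instant with $v<0$ follows within time $O(r)$.

In all cases we reach either a locked instant with $v<0$ and $r^k+R=O(R_1)$, or a point with $w=0$ and $\varphi\in[\pi,2\pi)$.

*(iii) Entry into $Q_k$ with $w=0$.* Consider the free rotation of $(v,p)$ with $R=1$. For $\psi\in(3\pi/4,\pi)$, let $\Psi(\psi)$ be the value of $w$ at $\varphi=\pi$ produced from rest by $y_1=p\,\mathbf 1_{\varphi\ge\psi}$.

These vectors span $\mathbb R^k$. Indeed, suppose that a covector annihilates them, and differentiate in $\psi$. Since $p>0$ and $(y_2,\dots,y_k)$ is controllable from $y_1$, its last $k-1$ components vanish. Then so does the first.

Choose $\varphi_1<\dots<\varphi_k$ with $\Psi(\varphi_l)$ independent. Some step function $y_1=a_l^0p$ then produces a vector $w_*\in\mathcal C_k\setminus\{0\}$. Put $a_l=\beta a_l^0$ in (8), with $\beta>0$ small.

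Let a solution have $w=0$ and $R=R_0$ at $\varphi=\varphi_1$. It slides on the planes $y_1=a_lp$, apart from reaching phases of duration $O(R_0)$. Thus $w=O(\beta R_0)$, and the solution stays in $Q_k$. At $\varphi=\pi$,
$$w=\beta R_0\big(w_*+O(\beta)+O(R_0)\big).$$
Fix $\beta$ so small that, for some $c'>0$ and all small $R_0$, this point satisfies
$$w\in\mathcal C_k,\qquad c'p<|w|<c_kp,\qquad\pi\le\varphi<\pi+\tfrac1{10}.\tag{16}$$

From any small point satisfying (16), the induction hypothesis and (4) give a locked instant with $\pi<\varphi\le\pi+1/2$ and $r^k=O(R)$. For $k=2$ we also have $r^2\ge c'p$, and we now fix $\Lambda$ as Lemma 4 requires. Hence (α) occurs. Let $\mathcal C_{k+2}$ be the interior of the cone (16).

*(iv) All solutions.* Suppose $w=0$, $R>0$ and $\varphi\in[0,\varphi_1]$. By (15), $w$ stays zero until $\varphi=\varphi_1$, and (iii) gives (α). In particular, (β) is either the origin or is followed by (α). By Lemma 4, every locked instant with $v<0$ therefore leads to the origin or to (α).

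Suppose $w=0$, $R>0$ and $\varphi\in[\pi,2\pi)$. If $w$ stays zero until $\varphi=2\pi$, we are in the previous case. Otherwise $w$ leaves zero earlier. The induction hypothesis, applied from instants just after a zero of $w$, then gives locked instants arbitrarily soon afterwards, and they have $v<0$.

By (ii), these cases also cover every contact with $Q_k$. They therefore cover every point with $w=0$, and the outcome (γ).

Finally, within time $T_k$ an arbitrary solution meets $Q_k$, or has $w=0$, or has a locked instant with $r^k+R=O(\rho)$. In the last case Lemma 4 applies.

Only a bounded number of stages is used. Each takes bounded time and satisfies $y_i=O(\rho^{i/(k+2)})$, and the next one starts with $\rho$ replaced by $O(\rho)$. ∎

**Theorem 1.** *Let $(A,B)$ be controllable. There exist $N\le n^2$ linear forms $h_i$, a table $\kappa$, and numbers $T,\rho_0,\gamma_0>0$ such that, for every $g>0$ and all disturbances with $|\gamma(t)|\le g\gamma_0$:*

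- *the origin of (2) is Lyapunov stable, uniformly in $\gamma$;*
- *every Filippov solution with $|x(0)|\le g\rho_0$ satisfies $x(t)=0$ for all $t\ge T$.*

*Proof.* Consider one chain (3), (5) with $|d_0|\le\varepsilon_{n+1}/4$. Its solutions solve $\Sigma_n$. At an $n$-locked tick, (12) with $j=n$ and $\int_0^4|E_1|\,d\theta=2$ gives
$$\ln\lambda\le\big(-\tfrac32+O(\eta L^n)\big)\varepsilon_{n+1}\le-\varepsilon_{n+1},$$
where the constant depends only on $n$. The ticks stay $n$-locked, so the origin is reached after a further time $O(r)$.

By Proposition 1, every small solution reaches the origin by time $T_n+1$, with $|y|=O(|y(0)|^{1/n})$ until then. The same bound, applied just after a zero of $y$, shows that no solution leaves the origin.

Apply this to each Brunovský chain. For small $\rho_0$ and $\gamma_0$, the bounds keep the matched terms below the required levels. Chains of lengths $n_i$ use at most $\sum n_i^2\le n^2$ forms. This proves the case $g=1$. The general case follows by multiplying $x$, $u$ and $\gamma$ by $g$. ∎

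**Example 1.** For the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$ there are no restart cones, and (5) reads
$$u=-\varepsilon\operatorname{sign}x_3-\begin{cases}K\operatorname{sign}x_1,&x_1x_3>0,\\ \operatorname{sign}(x_1+x_2),&\text{otherwise.}\end{cases}$$
The three coordinate signs alone would not suffice. To exclude Filippov equilibria on the $x_1$-axis, $u$ would need one strict sign on each side of $x_1=0$, and stability would force $x_1u<0$. Then $x_1x_3-x_2^2/2$ is nonincreasing, so solutions on which it is negative do not converge to the origin.

## VII. A Lower Bound for Nonlinear Homogeneous Systems

Consider the plant
$$\dot x_1=x_1(x_2-x_1^2)(x_2-2x_1^2),\qquad\dot x_2=x_1^6+u.\tag{17}$$
Put $z=x_2-\frac32x_1^2$. A polynomial feedback gives $\dot z=-z^3-2x_1^4z$, and then $V=x_1^4+z^2$ satisfies $\dot V=-x_1^8-2z^4$. This closed loop is globally asymptotically stable and homogeneous of degree $4$ for the weights $(1,2)$. It therefore satisfies the assumptions of [1].

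**Theorem 2.** *Let $u$ be locally bounded and constant on each cell of a quantizer with convex cells. Suppose that all Filippov solutions of (17) starting near the origin converge to it. Then, for all small $r$, at least $\frac1{12}\ln(1/r)$ cells meet $\{r\le|x|\le1\}$. Global asymptotic stability is attainable with rectangular cells of which $O(\ln(1/r))$ meet this set.*

*Proof.* Suppose that one cell, with control value $u_0$, contains the arc $x_2=x_1^2/2$, $s\le x_1\le300s$. By convexity it contains
$$U=\{2s<x_1<\tfrac{75}4s,\ \ x_1^2/2<x_2<4x_1^2\}.$$
For $x_1>0$ we have $\dot x_1\ge-x_1^5/4$, and $\dot x_1>0$ unless $x_1^2\le x_2\le2x_1^2$. We construct a broken line from a segment in $U$ and two vertical rays.

- If $u_0>-(9s)^6$, put $t=9s$. Join $(2t,3t^2)$ to $(t,3t^2)$. On this segment $\dot x_2>0$.
- Otherwise put $t=3s$. Join $(t,3t^2/4)$ to $(2t,12t^2)$. On this segment $\dot x_2-\frac{45}4t\,\dot x_1\le(64-729+90)t^6<0$.

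In both cases, attach a downward ray at the first point and an upward ray at the second. On the rays $\dot x_1>0$. All velocities on the broken line point strictly to the side that does not contain the origin. That side is forward invariant and contains points of norm $O(s)$, which is impossible for small $s$.

Thus each of $m=\ln(1/r)/\ln300-O(1)$ consecutive arcs in $\{r\le|x|\le1\}$ meets two cells. List these cells in order along the parabola and merge equal neighbors. The resulting sequence has length at least $m+1$.

This sequence contains no subsequence $abab$ with $a\ne b$, since the corresponding chords would cross. A sequence on $N$ symbols with no equal neighbors and no such subsequence has length at most $2N-1$ [16]. Hence $N\ge m/2$, and $2\ln300<12$.

For the last claim, divide the shell between $[-1,1]^2$ and $[-2,2]\times[-4,4]$ into small rectangles. On each, freeze the polynomial feedback at one of its points. By compactness, $\dot V<0$ is preserved. Extend the partition by the dilations $(x_1,x_2)\mapsto(2^ix_1,4^ix_2)$, $i\in\mathbb Z$, as in [1]. ∎

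## VIII. Conclusion

Semiglobal finite-time stabilization of a controllable linear plant requires only finitely many linear comparators and a static table. The dilation need not be built into the quantizer, because the plant can generate it. For general homogeneous plants and convex cells, the logarithmic cell count of discretely homogeneous quantizers is optimal in order. The least number of comparators, practical gains, and a global version of Theorem 1 remain open.

## Appendix

### A. Proof of Lemma 1

Put $Y_i=y_i/r^i$, and let primes denote $d/d\theta$, so that $Y_i'=Y_{i-1}-D_i$. Let $\nu=\sum_{i=4}^j\varepsilon_i\nu_i+d$ outside holds and resets, and $\nu=0$ during them. Put $N=\delta+\int|\nu|\,d\theta=O(\varepsilon)$.

**The oscillation.** Outside holds and resets, $Y_1'=-\operatorname{sign}Y_2+\nu$, except on intervals of length $O(r)$ caused by the slanted plane in (6). Since $Y_2$ crosses zero transversally, $Y_i=E_i+O(N)$ for $i\le3$.

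A hold or reset can therefore start only within $O(N)$ of $\theta=4$, or of $\theta=2$ when $n$ is odd. There $|Y_2|=1/2+O(N)$ and $Y_1,Y_3=O(N)$. The hold and reset last $O(N)$ and end in a tick, or in its mirror image near $\theta=2$.

**First-order formulas.** Define
$$I_2=\tfrac12Y_1^2+|Y_2|,\quad I_3=Y_3+Y_1|Y_2|+\tfrac13Y_1^3,\quad I_4=Y_4+\tfrac56Y_2|Y_2|+\tfrac13Y_1^2Y_2.$$
With $\tilde\nu=Y_1'+\operatorname{sign}Y_2$, differentiation gives
$$I_2'=Y_1\tilde\nu,\qquad I_3'=(|Y_2|+Y_1^2)\tilde\nu-D_3,\qquad I_4'=I_3+\tfrac23Y_1Y_2\tilde\nu-D_4.$$

Holds and resets return $I_3$ to $O(\delta)$. Apart from the drift, they change $I_2$ and $I_4$ by $O(N^2)$. The pair $(I_2,I_4)$ equals $(1/2,\xi_4)$ at the first tick and $(\lambda^2/2,\lambda^4\xi_4^+)$ at the second. Since $\ell$ is the nominal time left until the next hold or reset,
$$\ln\lambda=\int E_1\nu+O(\varepsilon N+\delta),\qquad\lambda^4\xi_4^+=\xi_4+\int b\nu-\int D_4+O(\varepsilon N+\delta).\tag{18}$$

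Put $q_i=N+\sum_{4\le l<i}|\xi_l|$. Successive integration gives, for $4\le i\le j$,
$$Y_i-E_i=\xi_i-\int_0^\theta D_i+O(q_i).\tag{19}$$
This proves (11) and the estimate preceding it. For $5\le i\le j$, one more integration gives
$$\lambda^i\xi_i^+=\xi_i+4\xi_{i-1}-\int D_i+O(q_{i-1}).\tag{20}$$
Note that $\varepsilon_iq_i=O(\varepsilon(N+S))$.

**The sign terms.** Let $\bar\nu_i=\operatorname{sign}\xi_i\,(\eta_i\operatorname{sign}E_1-\bar\chi_i)\mathbf 1_J$, with $J$ taken for $E_i$ and $\xi_i$. Let $h_i$ be the oscillation of $\operatorname{sat}(Y_i-E_i)$ over the period. The functions $\nu_i$ and $\bar\nu_i$ differ only within $O(N)$ of the integers, or where $|E_i+\operatorname{sat}\xi_i|\le h_i$. By (1),
$$\int|\nu_i-\bar\nu_i|=O\big(N+\sqrt\varepsilon\,|\operatorname{sat}\xi_i|+h_i/\sqrt\varepsilon\big).$$
By (19), $\varepsilon_ih_i/\sqrt\varepsilon=O(\sqrt\varepsilon(N+S)+H)$. Summing over $i$ first gives $N=O(S+\varepsilon_{j+1}+H)$, and then
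$$\sum_i\varepsilon_i\int|\nu_i-\bar\nu_i|=O\big(\sqrt\varepsilon(S+\varepsilon_{j+1})+H\big).$$

We have $\int E_1\bar\nu_i=\eta_iG_i(\xi_i)$, so (18) proves (12). Similarly,
$$\int b\nu=-\sum_{l=4}^j\varepsilon_lF_l(\xi_l)+O(X+H).$$

To obtain (13), add the equations for $\xi_l^+$ in (18) and (20), $4\le l\le i$, with weights $\mu_{l-1}$. For $l<i$, the term $4\mu_l\xi_l$ cancels $\varepsilon_lF_l(\xi_l)$ up to $O(\sqrt\varepsilon S)$. Replacing $\lambda^l$ by $\lambda^i$ costs $O(\sqrt\varepsilon N)$.

Finally, $\operatorname{sat}\xi_j^+=\operatorname{sat}(\xi_j+\Delta)+O(q_j)$, which proves (14). ∎

### B. Proof of Lemma 3

Put $j=k+1$. Then $\eta_j<0$, $\eta_k,\eta_{j+1}>0$, and $|\eta_j|\le\eta^2$. If $y_i$ has no zero in a period, then
$$\int E_1\nu_i\,d\theta=\eta_i\operatorname{sign}y_i+O(\varepsilon).\tag{21}$$

(a) Apply (12) with index $k$, and (21) with $i=j$. This gives $\ln\lambda=\eta_j\varepsilon_j(\operatorname{sign}v+O(\eta L^n))$.

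(b) Let $p<0$, so that $\Delta\ge0$. For $p>0$ the argument is the same, with the signs of the offsets, of $\Delta$ and of $\ln\lambda$ reversed.

Write $f\preceq f_1$ if $\sum f\le\sum f_1+C'$ over every block of consecutive periods. Increments of bounded quantities can be dropped in such inequalities. By (14),
$$H\preceq C\sqrt\varepsilon(S+\varepsilon_{j+1}).\tag{22}$$

For $4\le i<j$, (13) gives
$$|z_i^+|\le|z_i|-\mu_{i-1}^{-1}\Big(cm_i-C\sum_{i<l\le j}m_l-C(X+H)\Big).$$
Descending induction on $i$ and (22) yield $S\preceq C(m_j+X)$. Absorbing the term $|\eta_j|S$ gives
$$S\preceq C(m_j+\varepsilon_{j+1}).\tag{23}$$

Let $\zeta=\max(-z_j,0)$. Since $v$ vanishes in the first period, (10) and (11) give $\zeta\le1$ at its end. We have $H/\mu_k=O(\sqrt\varepsilon\,\Delta)$, so the term $\Delta$ in (13) absorbs the errors containing $H$, including those from $\lambda$. Hence, as long as $\zeta\le1$,
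$$\zeta^+\le\zeta-\mu_k^{-1}(c\varepsilon_j\zeta-CX).$$
The bracket is positive for $\zeta\ge1/2$, and $\zeta$ increases by at most $O(\varepsilon)$ in one period. So $\zeta\le1$ persists, which is the first claim. Also $\varepsilon_j\zeta\preceq CX$.

Let $e$ be the even number in $\{k,j\}$. We claim that
$$\eta_e\varepsilon_eG_e(\xi_e)\preceq|\eta_e|(-cm_j+CX).$$
For $e=j$, this follows from (9) and $\varepsilon_j\zeta\preceq CX$. For $e=k$, use (13) with $i=k$:
$$\varepsilon_kF_k(\xi_k)\preceq-\varepsilon_jF_j(\xi_j)+CX\preceq-cm_j+CX.$$
The claim follows because $G_k(\xi_k)$ is a fixed positive multiple of $F_k(\xi_k)$ up to $O(\sqrt\varepsilon|\xi_k|)$. In this second case, (9) also gives $\eta_j\varepsilon_jG_j(\xi_j)\preceq C|\eta_j|X$.

The terms of (12) with $l<e$ are $O(\eta|\eta_e|S)$. Moreover, $|\eta_j|X\le\eta|\eta_e|S+|\eta_j|\varepsilon_{j+1}$. Using (21) with $i=j+1$, together with (22) and (23), we obtain
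$$\ln\lambda\preceq-(c-C\eta)|\eta_e|m_j-(1-C\eta)\eta_{j+1}\varepsilon_{j+1}\le-\tfrac12\eta_{j+1}\varepsilon_{j+1}.\qquad∎$$

### C. Proof of Lemma 4

We follow the solution until it meets $Q_k$. There $|y|=O(|p|)$, so the estimates below give (γ).

We repeatedly use variation of constants in the following form. If $v(t_1)=0$, $p(t_1)=p_1$, $|t-t_1|=O(\bar r)$, and $y_k=O(\bar r^k)$ in between, then
$$p=p_1(1+O(\bar r^2))+O(\bar r^{k+2}),\qquad v=O(\bar r|p_1|+\bar r^{k+1}).\tag{24}$$
Fix $\delta_1>0$ small in terms of the design parameters.

**Step 1: a zero of $v$, for $k\ge3$.** While $v>0$, the amplitudes decrease geometrically by Lemma 3(a). Either $w$ vanishes after time $O(r)$, which is (γ), or $v$ vanishes earlier.

While $v<0$, the amplitudes increase geometrically. At the first tick with $r^{k+1}\ge\rho$ we have $R=O(r^{k+1})$. There $z_{k+1}$ is bounded and at most $1$, and $D_{k+1}=O(r)$ for any bounded number of periods. Lemma 2 then gives a $(k+1)$-locked tick within a bounded number of periods, and $v$ vanishes in the next one.

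Thus, unless (γ) has occurred, $v$ has a first zero $t_1=t_0+O(\rho^{1/(k+1)})$. It lies in a period of amplitude $r_1=O(\rho^{1/(k+1)})$, and $p_1=p(t_0)+o(\rho)$.

**Step 2: passing the drift, for $k\ge3$.** We show that (β) occurs if $p_1<-\delta_1r_1^k$. Otherwise there follows a $(k+1)$-locked tick with
$$|p|\le\delta r^k/4,\qquad r^{k+1}=O(\rho),\qquad p=p_1+o(\rho).\tag{25}$$

Let $p_1<-\delta_1r_1^k$. By Lemma 3(b) and (24), applied period by period, $p$ stays close to $p_1$ and $w$ vanishes after time $O(r_1)$. At that moment $v=O(|p_1|)$, and $v<0$ is excluded by Lemma 3(a). This is (β).

Let $|p_1|\le\delta_1r_1^k$. By (11), the next tick has $|z_{k+1}|\le1$. For small $\delta_1$, (24) keeps $|p|\le\delta r^k/4$ during the bounded number of periods in Lemma 2(a). This gives (25).

Let $p_1>\delta_1r_1^k$. By Lemma 3(b) and (24), there is a first tick with $r^{k+1}\ge p_1$. It is reached after time $O(r)$, with $p$ close to $p_1$. There $z_{k+1}$ is bounded and at most $1$, and $D_{k+1}=O(r)$. Lemma 2 again gives (25).

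**Step 1 for $k=2$.** The set where $v=0$ and $w\ne0$ has measure zero. Indeed, differentiation gives $y_1=\dot y_1=0$ almost everywhere on it, which (7) excludes. So, while $v\ge0$, every turn of $w$ contains a full reset. Either (γ) occurs or $v$ becomes negative, and we may assume $v(t_0)<0$.

While $v<0$, consider the wedge $\mathcal W=\{0<\Lambda y_2\le y_1\le2\Lambda y_2\}$. From outside $\mathcal W$, the point $w$ reaches the upper edge within one turn and then stays on it. The time spent outside $\mathcal W$ is therefore a single interval of length $O(r)$, on which $r$ changes by a factor $1+O(\varepsilon)$.

Inside $\mathcal W$, the radius $R$ decreases and $\ddot v+\omega^2v=y_1>0$. By Sturm comparison, each stay lasts at most $\pi/\omega$. During a stay, $\Lambda y_2\le\dot y_2\le2\Lambda y_2$ and
$$\int y_2\,dt=\int(\dot v+\omega^2p)\,dt=O(\rho).$$
Hence $v$ has a first zero $t_1$ within bounded time. There $w\ne0$, $r_1^2+R=O(\rho)$ and $y_2\ge\omega^2p_1$.

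Under the hypotheses of the last claim of the lemma, $y_2$ grows at rate $\Lambda$ from a fixed multiple of $R$. The bound on $\int y_2\,dt$, whose constant is independent of $\Lambda$ for small $\rho$, forces $t_1-t_0\le1/(10\omega)$ when $\Lambda$ is large. Then $p_1\ge R(t_0)/(2\omega)$.

**Step 2 for $k=2$.** While $p$ keeps its sign, put $V=y_1^2/2+|y_2|+\varepsilon\max(\sigma_4y_2,0)$. Outside $\mathcal W$ and outside resets,
$$\dot V=\sigma_4\varepsilon\eta_4|y_1|\mathbf 1_{\sigma_4y_2>0}+y_1d,\qquad|d|\le3\varepsilon_5,\tag{26}$$
where $\eta_4>0$. A reset decreases $V$, by at most the initial value of $y_1^2/2$.

Let $p_1<-\delta_1r_1^2$. Then $\dot v>y_2$. A turn that starts with $v\ge0$ reaches its hold, if any, with $v\ge-O(r^3)$. The hold lasts $O(r)$ and changes $V$ by a factor $1+O(r)$. The turn then ends with a reset and with $v\ge0$. By (26), $V$ decreases by a fixed factor in every full turn. Together with (24), this gives (β).

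Let $p_1\ge-\delta_1r_1^2$, so that $y_2(t_1)\ge-\delta_1r_1^2$. There are two cases.

- *$y_1(t_1)\ge0$.* From $\ddot v+\omega^2v=y_1$ and $\dot v(t_1)\ge0$, we get $v>0$ as long as $y_1>0$. A reset starts within time $2\delta_1r_1$. For small $\delta_1$ it ends in a tick of amplitude at least $r_1/(2\sqrt K)$.
- *$y_1(t_1)<0$.* The point $w$ makes at most one quarter-turn with $y_2>0$, and then two with $y_2<0$. It therefore enters the quadrant $y_1,y_2>0$ with $v<0$. If it reaches the hold, then $\dot v=y_2-\omega^2p\ge c'r_1^2$ there. This is clear when $\omega^2p_1\le r_1^2/4$. Otherwise it follows from (26) and $y_2(t_1)\ge\omega^2p_1$. So $v$ returns to zero within time $O(r_1)$, with $y_1>0$, and the first case applies.

We obtain a tick with $r\asymp r_1$ and $y_2\ge\omega^2p-O(r^4)$. For small $\delta_1$ it satisfies (25), unless $p>\delta r^2/4$.

If $p>\delta r^2/4$, the argument of the second case gives the next such tick within time $O(r)$. The drift only lowers $v$, so $v/r^3\le E_3+C\varepsilon$ before any hold, with an absolute constant $C$. The reset therefore costs at most $C\varepsilon^2r^2$, whereas (26) gains at least $\varepsilon\eta_4r^2/2$. The amplitudes grow geometrically until (25) holds.

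**Step 3: the last coordinate, for all $k$.** At a $(k+1)$-locked tick, $p=r^{k+2}(z_{k+2}+O(1))$. Lemma 2 with $j=k+2$ thus applies as long as $r^2|z_{k+2}|\le\delta/2$. This holds initially by (25).

If $|z_{k+2}|\le1$, we obtain (α).

If $z_{k+2}>1$, then $r$ grows geometrically, while $r^{k+2}z_{k+2}=O(\rho)$ and $r^2z_{k+2}$ both decrease. We reach $|z_{k+2}|\le1$ within time $O(\rho^{1/(k+2)})$, and (α) follows.

If $z_{k+2}<-1$, then $r$ decreases geometrically, and one of three things happens.

- A tick with $|z_{k+2}|\le1$ occurs. Then (α) follows.
- The bound $r^2|z_{k+2}|\le\delta/2$ first fails at some tick. The preceding period contains a zero of $v$ with $p<-\delta_1r^k$, and Step 2 gives (β).
- Neither happens. Then $w$, $v$ and $p$ vanish together after time $O(r)$, which is also (β).

All stages satisfy $y_i=O(\rho^{i/(k+2)})$.

**The additional claims.** Let $v(t_0)<0$. Before $t_1$ the solution is outside $Q_k$. At $t_1$ we have $\dot v\ge0$, so $\omega^2p_1\le y_k(t_1)$. In Steps 2 and 3 it follows that $p\le C'r^k$ for $k\ge3$, and $\omega^2p\le r^2$ for $k=2$. Since $|w|\ge r^2/3$ and $c_k\le\omega^2/10$, the cone $Q_k$ is not met before (α) or (β) occurs.

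Under the hypotheses of the last claim, Step 1 gives $p_1\ge c'\rho$. By (25), Step 3 then starts with $z_{k+2}>1$, and (α) occurs. ∎
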